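# How far the Riemannian Laplace distribution extends beyond its critical dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the space $\mathcal P_m$ of symmetric positive definite matrices of size $m\ge2$, the Riemannian Laplace distribution has the Riemannian median as its maximum likelihood estimate, but it exists only for dispersions $\sigma$ below a critical value $\sigma_m$. This paper determines how far that restriction can be lifted by giving up affine invariance. First, under a standard smoothness assumption, every non-trivial model whose maximum likelihood estimate is the median is shown to be a Laplace model relative to some reference measure, and to have $\sigma<\sigma_m$. Second, for each $\sigma\ge\sigma_m$, the largest uniform breakdown point of maximum likelihood, over all reference measures, is found exactly. It equals $1/2$ only at the finitely many values $\sigma^2=12/(m^3-\sum m_j^3)$, where $m=\sum m_j$ is a partition into at least two parts. The largest of these values corresponds to Tyler's estimator. Although $\sigma_m$ is of order $m^{-3/2}$, the optimal breakdown point is at least $(1-\sqrt{\sigma/2})/2$ in every dimension, and its limit as $m\to\infty$ is computed.

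## 1 Introduction

Covariance matrices extracted from images or signals are often contaminated by outliers. A robust centre for such data $Y_1,\dots,Y_N\in\mathcal P_m$ is the Riemannian median, which minimises $X\mapsto\sum_n d(X,Y_n)$, where $d$ is Rao's distance. Its breakdown point is $1/2$ [4]. Hajri, Ilea, Said, Bombrun and Berthoumieu [1] identified it as the maximum likelihood estimate (MLE) of $X$ for the distribution

$$\frac{1}{\zeta_m(\sigma)}\exp\left[-\frac{d(X,Y)}{\sigma}\right]dv(Y) \tag{1}$$

where $dv$ is the Riemannian volume. They observed that (1) can be normalised only for $\sigma<\sigma_m$, and found $\sigma_2=\sqrt2$. In general, $\sigma_m$ is the reciprocal of the classical volume entropy,

$$\sigma_m=\sqrt{12/(m^3-m)}.$$

Later work on radial distributions [2] and on Huber means [3] also takes $dv$ as reference measure. However, the relation between the MLE and the median does not require this choice. For any measure $\mu$ which makes the integral finite, one may consider

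$$P_X(dY)=\frac{e^{-d(X,Y)/\sigma}}{Z(X)}\,\mu(dY),\qquad Z(X)=\int e^{-d(X,Y)/\sigma}\mu(dY). \tag{2}$$

Such models exist for every $\sigma$. If $Z$ is constant, the MLE is still the median, and if $Z$ varies slowly, the MLE is still robust. The aim here is to find what the best choice of $\mu$ achieves when $\sigma\ge\sigma_m$.

The answer is expressed through a minimum over decreasing unit vectors and permutations $\pi$ of $\{1,\dots,m\}$,

$$\beta_m(\sigma)=\min\left\{\Big|u-\frac\sigma2\,z_\pi\Big|\ :\ u_1\ge\dots\ge u_m,\ |u|=1,\ z_\pi=(\pi(i)-i)_{1\le i\le m}\right\}. \tag{3}$$

The main result is that, for $m\ge2$ and $\sigma\ge\sigma_m$,

$$\max_\mu\ \big(\text{uniform breakdown point of the MLE in (2)}\big)=\frac{1-\beta_m(\sigma)}2. \tag{4}$$

Here "uniform" means that the bound on the error may not depend on where the good data are centred (Definition 4.1).

Characterisations of distributions by their MLE go back to Gauss. For the Laplace law on $\mathbb R$ and a general account, see [5, 6]. A related characterisation through medians, proved by solving a convolution equation, is in [7]. Three ideas below are borrowed. The search for a common eigenvector in an invariant cone is Furstenberg's [8]. The use of slowly varying weights to imitate a measure at infinity is in the spirit of Patterson [9]. The exceptional distributions at infinity are classical Poisson kernels, which appear as conformal densities in [10] and as statistical models in [11, 12]. To my knowledge, the impossibility result of Section 3 and formula (4) are new.

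The sections proceed in the following order.

Section 2 collects the required facts on Busemann functions and spherical functions.

Section 3 shows that a model with positive, suitably smooth densities, whose MLE is the median, is either trivial or of the form (2) with constant $Z$. It then shows that $Z$ cannot be constant when $\sigma\ge\sigma_m$.

Section 4 proves (4), by a bound valid for all reference measures and a construction which attains it.

Section 5 evaluates (3). It finds the exceptional dispersions at which $\beta_m$ vanishes, and the behaviour of $\beta_m$ for large matrices.

## 2 Geometry of $\mathcal P_m$ at infinity

This section fixes notation and recalls known results. Throughout, $m\ge2$ and $\lambda=1/\sigma$.

The group $\mathrm{GL}(m)$ acts isometrically by $Y\cdot A=A^\dagger YA$, where $\dagger$ is the transpose. Let $K=\mathrm O(m)$, with Haar probability $dk$. For $r\in\mathbb R^m$, write $e^r=\mathrm{diag}(e^{r_1},\dots,e^{r_m})$. Let $C_+$ be the cone $r_1\ge\dots\ge r_m$, let $S_+$ be its set of unit vectors, and let $\nu^\downarrow\in C_+$ be the decreasing rearrangement of $\nu\in\mathbb R^m$. If $r(Y)\in C_+$ lists the logarithms of the eigenvalues of $Y$, then $d(I,Y)=|r(Y)|$ and $|r(Y)-r(Y')|\le d(Y,Y')$ [13]. Set

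$$\rho_i=\frac{m+1-2i}{4},\qquad h=2|\rho|=\sqrt{(m^3-m)/12},$$

and let $\Pi$ be the set of vectors obtained by permuting the coordinates of $\rho$. Note that $\Pi=-\Pi$. For $r\in C_+$ and $\rho'\in\Pi$, the rearrangement inequality gives $\langle\rho,r\rangle\ge\langle\rho',r\rangle$, so in particular $\langle\rho,r\rangle\ge0$.

In polar coordinates, $dv$ has density proportional to $\prod_{i<j}\sinh((r_i-r_j)/2)$ on $C_+$ [1]. This product is at most $e^{2\langle\rho,r\rangle}$, and is comparable to it when all gaps $r_i-r_{i+1}$ exceed $1$. Consequently,

$$\int e^{-a\,d(I,Y)}dv(Y)<\infty\iff a>h, \tag{5}$$

where divergence for $a\le h$ is seen on a tube around the ray $\mathbb R_+\rho$. Thus $\sigma_m=1/h$.

Each $X\in\mathcal P_m$ is uniquely written as $X=Ue^{H(X)}U^\dagger$, with $U$ upper triangular with unit diagonal. The map $H:\mathcal P_m\to\mathbb R^m$ is $1$-Lipschitz, and $H(e^r)=r$.

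Let $\overline{\mathcal P}_m$ be the visual compactification of $\mathcal P_m$; see [14, Chapters II.8 and II.10]. The action of $\mathrm{GL}(m)$ extends continuously to it. So does the function $b_y(X)=d(X,y)-d(I,y)$, as a function of $(y,X)\in\overline{\mathcal P}_m\times\mathcal P_m$, and its gradient in $X$ is continuous where $y\ne X$. It satisfies

$$b_y(X\cdot A)=b_{y\cdot A^{-1}}(X)+b_y(I\cdot A). \tag{6}$$

Each boundary point has the form $\xi_u\cdot k$, where $k\in K$, $u\in S_+$ and $\xi_u=\lim_{t\to\infty}e^{tu}$. The vector $u$, called its *type*, is a continuous $\mathrm{GL}(m)$-invariant function on the boundary. As $t\to\infty$, $b_{e^{tu}}(X)$ decreases to the Busemann function $b_{\xi_u}(X)=-\langle u,H(X)\rangle$.

For $\nu\in\mathbb R^m$, the spherical function is

$$\varphi_\nu(X)=\int_K e^{\langle\rho+\nu,\,H(X\cdot k)\rangle}dk.$$

It is unchanged when the coordinates of $\nu$ are permuted [15, Chapter IV]. There are constants $c,c'>0$, depending on $\nu$, such that

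$$c\,e^{\langle\nu^\downarrow-\rho,\,r\rangle}\le\varphi_\nu(e^r)\le c'(1+|r|)^{m^2}e^{\langle\nu^\downarrow-\rho,\,r\rangle},\qquad r\in C_+, \tag{7}$$

and the polynomial factor may be omitted if the coordinates of $\nu$ are distinct [16]. If $\omega_u$ denotes the $K$-invariant probability on $\xi_u\cdot K$, then

$$\int e^{-\lambda b_y(X)}\omega_u(dy)=\varphi_{\lambda u-\rho}(X). \tag{8}$$

Finally, the *slope* $\ell(Z)$ of a positive function $Z$ is the infimum of the $L\ge0$ for which there exists $c$ with

$$Z(X)\le e^{\,c+L\,d(X,X')}Z(X')\qquad\text{for all }X,X'\in\mathcal P_m. \tag{9}$$

For fixed $(c,L)$, property (9) is preserved by the action of $\mathrm{GL}(m)$, by positive mixtures and by pointwise limits.

**Lemma 2.1.** *Let $D(\nu)=\min_{\rho'\in\Pi}|\nu-\rho'|=|\nu^\downarrow-\rho|$. Then $\log\varphi_\nu$ is $D(\nu)$-Lipschitz, and $\ell(\varphi_\nu)=D(\nu)$.*

*Proof.* Since $H$ is $1$-Lipschitz, $\log\varphi_\nu$ is $|\rho+\nu|$-Lipschitz. Minimising over permutations of $\nu$, and using $\Pi=-\Pi$, gives the first claim. Now choose $r,r'\in C_+$ with $r-r'=\nu^\downarrow-\rho$. By (7),

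$$\log\varphi_\nu(e^{tr})-\log\varphi_\nu(e^{tr'})=tD(\nu)^2+O(\log t)\qquad(t\to\infty),$$

while $d(e^{tr},e^{tr'})=tD(\nu)$. This gives the second claim. □

## 3 Laplace models on $\mathcal P_m$

### 3.1 Definition

**Definition 3.1.** *A Laplace model of dispersion $\sigma>0$ is a family $(P_X)_{X\in\mathcal P_m}$ of the form (2), where $\mu$ is a non-zero positive Borel measure on $\mathcal P_m$ with $Z(I)<\infty$.*

By the triangle inequality, $Z$ is then finite everywhere and $\log Z$ is $\lambda$-Lipschitz. The MLEs of $X$ are the minimisers of

$$F(X)=\frac1N\sum_{n=1}^N d(X,Y_n)+\sigma\log Z(X). \tag{10}$$

### 3.2 Models whose MLE is the median

This paragraph shows that Definition 3.1 covers every regular model which leads to the median. No invariance is assumed.

**Proposition 3.2.** *Let $p(\cdot|X)$, $X\in\mathcal P_m$, be probability densities with respect to a fixed Borel measure on $\mathcal P_m$. Assume that $p$ is positive and jointly continuous, and that $\nabla_Xp(Y|X)$ exists and is jointly continuous for $X\ne Y$. Assume that the median of every sample of size three maximises the likelihood. Then*

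$$p(Y|X)=w(Y)\,e^{-a\,d(X,Y)}$$

*for a positive function $w$ and a constant $a\ge0$.*

*Proof.* Put $\psi=-\log p$ and fix $X$. If $e_1,e_2,e_3$ are unit tangent vectors at $X$ with sum zero, then $X$ is the median of the points $Y_i=\mathrm{Exp}_X(t_ie_i)$, for all $t_i>0$. Hence $\sum_i\nabla_X\psi(Y_i|X)=0$. Varying $t_1$ alone shows that $\nabla_X\psi(\mathrm{Exp}_X(te)|X)$ depends only on the direction $e$.

The coordinates of this function of $e$ belong to the space $V$ of continuous complex functions on the unit sphere whose sum over every such triple is zero. The space $V$ is closed and rotation invariant. So, if an element of $V$ has a non-zero component among the spherical harmonics of degree $l$, then $V$ contains all harmonics of that degree. The tangent space has dimension at least three. The harmonic $(x_1+ix_3)^l$ has sum $1+2(-1/2)^l$ over the triple $(1,0,0,\dots)$, $(-\frac12,\pm\frac{\sqrt3}2,0,\dots)$, and this sum vanishes only for $l=1$. Therefore $V$ consists of linear functions, and

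$$\nabla_X\psi(Y|X)=Q(X)\,\nabla_Xd(X,Y)$$

for a continuous field $Q$ of linear maps.

Fix $Y$. As $\epsilon\to0$, the gradient of $x\mapsto\epsilon^{-1}\psi(Y|\mathrm{Exp}_Y(\epsilon x))$ converges to $Q(Y)x/|x|$, locally uniformly on $x\neq0$. The limit has zero circulation around closed curves, so its Jacobian is symmetric. That is, $Q(Y)(\mathrm{Id}-ee^\dagger)$ is symmetric for each unit vector $e$. Summing over an orthonormal basis shows that $Q(Y)$ is symmetric. Then $Q(Y)ee^\dagger$ is symmetric, so every $e$ is an eigenvector, and $Q(Y)=a(Y)\,\mathrm{Id}$.

It follows that $\psi(Y|\cdot)$ is constant on each sphere centred at $Y$, and hence so is its radial derivative $a$. Any two points lie on a sphere centred at their midpoint, so $a$ is constant. Integration gives $\psi(Y|X)=\psi(Y|Y)+a\,d(X,Y)$. The sample $(Y,Y,Y)$ shows that $a\ge0$. □

### 3.3 The critical dispersion cannot be reached

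If $a=0$ in Proposition 3.2, the model does not depend on $X$. If $a>0$, it is a Laplace model with $Z\equiv1$ and $\sigma=1/a$. The next proposition shows that this forces $\sigma<\sigma_m$.

**Proposition 3.3 (No extension).** *Let $\sigma\ge\sigma_m$. In any Laplace model of dispersion $\sigma$, the function $\log Z$ is unbounded.*

*Proof.* Assume $\sup Z<\infty$. It will be shown that $\inf Z=0$.

The assumption bounds the $\mu$-measure of unit balls uniformly. For $\epsilon>0$, the function

$$g_\epsilon(Y)=\exp\big[-2\langle\rho,r(Y)\rangle-\epsilon|r(Y)|\big]$$

is $dv$-integrable and has a Lipschitz logarithm. So $g_\epsilon(Y)$ is at most a constant times $\int_{B(Y,1)}g_\epsilon\,dv$, and Fubini's theorem shows that $g_\epsilon$ is $\mu$-integrable.

For $t\ge0$, put $X_t=e^{t\rho}$ and

$$G_t(Y)=\int_Ke^{-\lambda d(X_t\cdot k,\,Y)}dk.$$

Then $\int G_t\,d\mu\ge\inf Z$, and $G_t\to0$ pointwise as $t\to\infty$. By dominated convergence, it suffices to find $c$ and $\epsilon>0$ such that

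$$G_t(Y)\le c\,\big(e^{-\lambda d(I,Y)}+g_\epsilon(Y)\big)\qquad\text{for all }t\ge0,\ Y\in\mathcal P_m. \tag{11}$$

Both sides are $K$-invariant, so take $Y=e^r$ with $r\in C_+$. Since $S_+$ is compact, it is enough to prove (11) for $r/|r|$ in a neighbourhood of each given $u\in S_+$.

Two observations are needed. First, if $s\in\mathbb R^m$ and $|s|\le\lambda$, then $\lambda d(X,e^r)\ge\langle s,r-H(X)\rangle$. Hence

$$G_t(e^r)\le e^{-\langle s,r\rangle}\,\varphi_{s-\rho}(X_t). \tag{12}$$

Second, suppose $|\nu|\le|\rho|$ and $\nu\notin\Pi$. Then $\langle\nu^\downarrow-\rho,\rho\rangle<0$, so $\varphi_\nu(X_t)$ decays exponentially by (7). Also $\varphi_{\nu'}(X_t)\le e^{t|\rho||\nu'-\nu|}\varphi_\nu(X_t)$. Therefore

$$\varphi_{\nu'}(X_t)\text{ is bounded, uniformly over }t\ge0\text{ and }\nu'\text{ near }\nu. \tag{13}$$

*Case 1: $2\langle\rho,u\rangle<\lambda$.* The points $s_0=2\langle\rho,u\rangle u$ and $s_1=\rho+|\rho|u$ lie on the sphere $|s-\rho|=|\rho|$. One has $|s_0|<\lambda$. Since $\lambda\le2|\rho|$, one also has $\langle s_1,u\rangle>\langle s_0,u\rangle=2\langle\rho,u\rangle$. A point $s$ of the open segment $(s_0,s_1)$, close to $s_0$, thus satisfies

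$$|s|<\lambda,\qquad|s-\rho|<|\rho|,\qquad\langle s,u\rangle>2\langle\rho,u\rangle.$$

With this $s$, (12) and (13) give $G_t\le c\,g_\epsilon$ in the directions near $u$, for some $\epsilon>0$.

*Case 2: $2\langle\rho,u\rangle\ge\lambda$ and $\lambda u-\rho\notin\Pi$.* Here $|\lambda u-\rho|\le|\rho|$. Taking $s=\lambda r/|r|$ in (12), and using (13), gives $G_t(e^r)\le c\,e^{-\lambda|r|}$ in the directions near $u$.

*Case 3: $\lambda u-\rho=\rho'\in\Pi$.* Let $u'\in S_+$ be near $u$, and put $\nu=\lambda u'-\rho$. The coordinates of $\rho'$ are distinct, so $\nu$ and $\rho'$ are sorted by the same permutation. Using $2\rho'=\lambda u-(\rho-\rho')$,

$$\langle\nu^\downarrow-\rho,\rho\rangle=\lambda\langle u'-u,\rho'\rangle=\frac\lambda2\Big(\lambda\langle u'-u,u\rangle-\langle u',\rho-\rho'\rangle+\langle u,\rho-\rho'\rangle\Big).$$

In the bracket, the first term is non-positive because $|u'|=|u|$. The second is non-positive by rearrangement. The third is $(|\rho|^2-|\rho'|^2)/\lambda=0$. So $\langle\nu^\downarrow-\rho,\rho\rangle\le0$.

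Now apply (7), without the polynomial factor, at the vertices of a simplex in the interior of $C_+$ which contains a neighbourhood of $\rho$. By Hölder's inequality, the same upper bound holds on the whole simplex with a single constant. Thus $\varphi_\nu(X_t)\le c$, uniformly over $t$ and $u'$, and (12) concludes as in Case 2. □

Propositions 3.2 and 3.3 show that the range $0<\sigma<\sigma_m$ obtained in [1] is maximal among all regular non-trivial models whose MLE is the median.

## 4 The optimal breakdown point

Beyond $\sigma_m$ the MLE is a penalised median, and this section finds how much robustness it can retain. Paragraph 4.1 states the result and reduces it to a question about slopes. Paragraph 4.2 gives the lower bound on the slope, and Paragraph 4.3 constructs models which attain it.

### 4.1 Statement of the result

**Definition 4.1.** *A Laplace model resists a proportion $\varepsilon\in[0,1)$ of outliers if, for every $R>0$, there is $R'<\infty$ with the following property. For every $X_0\in\mathcal P_m$, every $N$, and every sample of size $N$ with at most $\varepsilon N$ points outside $B(X_0,R)$, an MLE exists and all MLEs lie in $B(X_0,R')$. The uniform breakdown point $\varepsilon^*$ is the supremum of such $\varepsilon$, and is $0$ if there are none.*

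Uniformity in $X_0$ is automatic for affine-equivariant estimators. Without it, an estimator could appear robust merely by being attracted to a fixed matrix.

**Proposition 4.2 (Main result).** *Let $m\ge2$ and $\sigma\ge\sigma_m$.*

*(i) Every Laplace model of dispersion $\sigma$ has $\varepsilon^*\le(1-\beta_m(\sigma))/2$.*

*(ii) For each $\eta>0$, there is a Laplace model of dispersion $\sigma$, with $\mu$ equivalent to $dv$, for which $\varepsilon^*=(1-\beta_m(\sigma))/2$ and the penalty $\sigma\log Z$ in (10) is $(\beta_m(\sigma)+\eta)$-Lipschitz.*

The Lipschitz bound in (ii) has a direct meaning. At an MLE which is not a data point, the average of the unit vectors pointing to the data has norm at most $\beta_m(\sigma)+\eta$. At a median which is not a data point, this average is zero.

**Lemma 4.3.** *Every Laplace model has $\varepsilon^*=(1-\sigma\ell(Z))/2$.*

*Proof.* Suppose (9) holds and $1-2\varepsilon>\sigma L$. For a sample as in Definition 4.1, the triangle inequality gives

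$$F(X)-F(X_0)\ge(1-2\varepsilon-\sigma L)\,d(X,X_0)-2R-\sigma c.$$

So the model resists $\varepsilon$.

Conversely, suppose that it resists $\varepsilon$, which may be taken rational. Let $R'$ correspond to $R=1$. Place a proportion $1-\varepsilon$ of the sample at $X_0$ and the rest at $X_1$. Since $F$ is $2$-Lipschitz and has a minimiser in $B(X_0,R')$, one has $F(X_0)\le F(X_1)+2R'$. This reads

$$\sigma\log Z(X_0)-\sigma\log Z(X_1)\le(1-2\varepsilon)\,d(X_0,X_1)+2R'.$$

As $X_0$ and $X_1$ are arbitrary, $0\le\sigma\ell(Z)\le1-2\varepsilon$. Finally, $\sigma\ell(Z)\le1$ always holds, which covers the case where no $\varepsilon$ is resisted. □

The vectors $\rho+\rho'$, for $\rho'\in\Pi$, are exactly the vectors $z_\pi/2$. Indeed, $\rho_i+\rho_{m+1-\pi(i)}=(\pi(i)-i)/2$. Therefore

$$\delta:=\lambda\beta_m(\sigma)=\min_{u\in S_+}D(\lambda u-\rho). \tag{14}$$

Taking $\rho'=-\rho$ gives $\delta\le\lambda$. Taking $\rho'=\rho$ and $u=\rho/|\rho|$ gives $\delta\le h-\lambda$, since $\lambda\le h$. By Lemma 4.3, the task is to show that $\delta$ is the smallest possible slope of $Z$.

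### 4.2 The lower bound on the slope

It is useful to allow mass at infinity. For a finite positive measure $q$ on $\overline{\mathcal P}_m$, put

$$Z_q(X)=\int e^{-\lambda b_y(X)}q(dy).$$

The function $Z$ of (2) is $Z_q$ for $q=e^{-\lambda d(I,\cdot)}\mu$. Thus, part (i) of Proposition 4.2 follows from Lemma 4.3 and the next statement.

**Proposition 4.4.** *If $\sigma\ge\sigma_m$, then $\ell(Z_q)\ge\delta$ for every non-zero $q$.*

*Proof.* Fix $(c,L)$ for which $Z_q$ satisfies (9). For $A\in\mathrm{GL}(m)$, define the measure $T_Aq$ by

$$\int f\,d(T_Aq)=\int f(y\cdot A^{-1})\,e^{-\lambda b_y(I\cdot A)}q(dy).$$

By (6), $T_AT_B=T_{AB}$ and $Z_{T_Aq}(X)=Z_q(X\cdot A)$. Put $M_A=\iint T_{kAk'}\,dk\,dk'$. These operators are weakly continuous. They commute, because convolution of $K$-bi-invariant measures on $\mathrm{GL}(m)$ is commutative [15, Chapter IV].

Let $\mathcal C$ be the cone of $K$-invariant finite positive measures $q'$ for which $Z_{q'}$ satisfies (9) with the given $(c,L)$. It is convex and weakly closed, it contains $M_Iq\ne0$, and each $M_A$ maps $\mathcal C\setminus\{0\}$ into itself. Its probability measures form a compact base. By Zorn's lemma, $\mathcal C$ contains a minimal non-zero closed convex subcone which is invariant under all $M_A$.

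Apply the Schauder–Tychonoff theorem to $q'\mapsto M_Aq'/(M_Aq')(\overline{\mathcal P}_m)$ on the base of this subcone. This gives an eigenvector of $M_A$. The elements of the subcone with the same eigenvalue form a closed convex cone, which is invariant by commutativity. By minimality it is the whole subcone.

Hence $\mathcal C$ contains a probability measure which is an eigenvector of every $M_A$. Call it $q$ from now on, and write $Z=Z_q$. Comparing total masses identifies the eigenvalue,

$$M_Aq=Z(I\cdot A)\,q\qquad\text{for all }A. \tag{15}$$

*Case 1: $q(\mathcal P_m)>0$.* Let $\mu$ be the measure $e^{\lambda d(I,\cdot)}q$ on $\mathcal P_m$. On $\mu$, the operator $T_A$ acts as the image under $y\mapsto y\cdot A^{-1}$. Choose $R$ with $\mu(B(I,R))>0$. Evaluating (15) on this ball gives

$$\mu(B(X,R))=Z(X)\,\mu(B(I,R))\qquad\text{for all }X.$$

By Fubini's theorem,

$$\int e^{-\lambda d(I,X)}\mu(B(X,R))\,dv(X)\le e^{\lambda R}\,v(B(I,R))\,q(\mathcal P_m)<\infty.$$

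Since $Z(X)\ge e^{-c-Ld(I,X)}$, it follows from (5) that $\lambda+L>h$. So $L>h-\lambda\ge\delta$.

*Case 2: $q$ is carried by the boundary.* By $K$-invariance, $q=\int\omega_u\,\tau(du)$ for a probability $\tau$ on $S_+$. Take the image of (15) under the type map. Since types are invariant, (8) gives

$$\varphi_{\lambda u-\rho}(I\cdot A)\,\tau(du)=Z(I\cdot A)\,\tau(du)\qquad\text{for all }A.$$

By continuity in $u$, $Z=\varphi_{\lambda u-\rho}$ for any $u$ in the support of $\tau$. Lemma 2.1 yields $L\ge D(\lambda u-\rho)\ge\delta$. □

### 4.3 Construction of optimal models

By (8) and Lemma 2.1, the slope $\delta$ is attained by a measure at infinity. This paragraph replaces that measure with one on $\mathcal P_m$, spread over widely separated orbits.

*Proof of Proposition 4.2 (ii).* By Lemma 4.3 and Proposition 4.4, it suffices to find $\mu$ equivalent to $dv$ such that $\ell(Z)\le\delta$ and $\log Z$ is $(\delta+\lambda\eta)$-Lipschitz. If $\delta=\lambda$, any such $\mu$ with $Z(I)<\infty$ will do. Assume $\delta<\lambda$.

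Let $u$ attain the minimum in (14), and put $\varphi=\varphi_{\lambda u-\rho}$. For $R>0$, let

$$f_R(X)=\int_K\exp\big[-\lambda\,b_{e^{Ru}\cdot k}(X)\big]dk.$$

These functions have three properties.

- One has $f_R\le\varphi$, and $\log f_R$ is $\lambda$-Lipschitz.
- As $R\to\infty$, $f_R$ and its gradient converge locally uniformly to $\varphi$ and its gradient. Moreover $|\nabla\log\varphi|\le\delta$.
- For fixed $R$, $f_R/\varphi\to0$ at infinity, because $f_R(X)\le e^{2\lambda R-\lambda d(I,X)}$ and $\varphi(X)\ge e^{-\delta d(I,X)}$.

Fix an integer $J\ge1$, and put $c_j=1/(j(j+1))$ for $j\ge J$. Define $0=t_J<t_{J+1}<\cdots$ and $R_J,R_{J+1},\dots$ inductively. Given $t_j$, choose $R_j>t_j$ such that

$$f_{R_j}\ge\varphi/2\quad\text{and}\quad|\nabla\log f_{R_j}|\le\delta+1/j\qquad\text{where }d(I,X)\le t_j.$$

Then choose $t_{j+1}>t_j+1$ such that $f_{R_i}\le c_{j+1}\varphi$ for all $J\le i\le j$, wherever $d(I,X)\ge t_{j+1}$.

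The function $Z_0=\sum_{j\ge J}c_jf_{R_j}$ is the normalising function of the measure $\mu_0$ which spreads mass $c_je^{\lambda R_j}$ uniformly over each orbit $e^{R_ju}\cdot K$. Consider the shell $t_j\le d(I,X)<t_{j+1}$. There, the terms with $i>j$ have sum at least $\varphi/(2(j+1))$, and their logarithmic gradients have norm at most $\delta+1/j$. The terms with $i\le j$ have sum at most $2c_j\varphi$. They therefore account for at most a fraction $4/j$ of $Z_0$. Thus, almost everywhere on the shell,

$$|\nabla\log Z_0|\le\delta+\frac{1+4\lambda}{j}.$$

For $J$ large, $\log Z_0$ is $(\delta+\lambda\eta)$-Lipschitz. A geodesic has length at most $2t_j$ inside $B(I,t_j)$, so the same bound gives $\ell(Z_0)\le\delta+(1+4\lambda)/j$ for every $j\ge J$. Hence $\ell(Z_0)\le\delta$.

It remains to smooth $\mu_0$. Take a probability $\kappa$ on $\mathrm{GL}(m)$, equivalent to Haar measure, with $\int e^{\lambda d(I,I\cdot A)}\kappa(dA)<\infty$. Let $\mu$ be the $\kappa$-average of the images of $\mu_0$ under $y\mapsto y\cdot A^{-1}$. By transitivity, $\mu$ is equivalent to $dv$. Its normalising function $Z(X)=\int Z_0(X\cdot A)\,\kappa(dA)$ is finite and inherits every inequality (9) from $Z_0$. □

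**Remark 4.5.** Replace $d$ in (2) with a continuous function of $d$ which differs from it by a bounded amount, such as a rescaled Huber loss [3]. This changes $F$ by a bounded function, uniformly over samples. The proof of Lemma 4.3 is unaffected, so the optimal breakdown point is still given by (4).

## 5 Application to exceptional dispersions and large matrices

Formula (4) is now made explicit. Paragraph 5.1 finds when the breakdown point $1/2$ survives beyond $\sigma_m$. Paragraph 5.2 describes what can be achieved independently of $m$.

### 5.1 The exceptional dispersions

Define the finite set

$$\Sigma_m=\left\{\sqrt{\frac{12}{m^3-m_1^3-\dots-m_p^3}}\ :\ p\ge2,\ m_j\in\{1,2,\dots\},\ m_1+\dots+m_p=m\right\}.$$

Its smallest element is $\sigma_m$, and its largest is $2/\sqrt{m(m-1)}$.

**Proposition 5.1.** *For $m\ge2$ and $\sigma\ge\sigma_m$, the following are equivalent.*

*(i) Some Laplace model of dispersion $\sigma$ has uniform breakdown point $1/2$.*

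*(ii) Some non-zero finite positive measure $q$ on $\overline{\mathcal P}_m$ has constant $Z_q$.*

*(iii) $\sigma\in\Sigma_m$.*

*Proof.* By Proposition 4.2, (i) is equivalent to $\delta=0$. By Proposition 4.4, (ii) implies $\delta=0$. Conversely, if $\delta=0$, then (8) and Lemma 2.1 give (ii) with $q=\omega_u$, where $u$ attains the minimum in (14).

Now $\delta=0$ means that $z_\pi\in C_+$ and $|z_\pi|=2\lambda$ for some $\pi$. The first condition says that $\pi(i+1)\le\pi(i)+1$ for all $i$. Cut $1,\dots,m$ into maximal blocks on which $\pi$ increases by steps of one, and let $m_1,\dots,m_p$ be their sizes. The images of the blocks are disjoint intervals, and the condition holds exactly when each image lies below the preceding one. So there is one such $\pi$ for each ordered list of sizes.

For this $\pi$, $z_\pi/2=\rho+\rho'$, where $\rho'$ is obtained by reversing $\rho$ inside each block. Then $|\rho-\rho'|^2=\sum_j(m_j^3-m_j)/12$, and

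$$|z_\pi/2|^2=4|\rho|^2-|\rho-\rho'|^2=\frac{m^3-\sum_jm_j^3}{12}.$$

This is non-zero exactly when $p\ge2$. □

Since (1) has breakdown point $1/2$ for $\sigma<\sigma_m$, the full set of dispersions compatible with that breakdown point is $(0,\sigma_m)\cup\Sigma_m$. A continuous range followed by finitely many points is reminiscent of Gindikin's set of Wishart parameters [17].

At each $\sigma\in\Sigma_m$, the MLE can be made to satisfy the median equation to any prescribed accuracy, by Proposition 4.2. Yet the penalty in (10) is always unbounded, by Proposition 3.3. It can be removed altogether by allowing observations at infinity, with law $e^{-\lambda b_y(X)}\omega_u(dy)$.

For the partition $(1,m-1)$, one has $\lambda u=\frac12(m-1,-1,\dots,-1)$. The orbit of $\xi_u$ is then the projective space, and the density at a unit vector $x$ is

$$(\det X)^{-1/2}\,(x^\dagger X^{-1}x)^{-m/2}.$$

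This is the angular Gaussian law, whose MLE is Tyler's estimator [11]. Tyler's model thus occurs at the largest dispersion for which a Laplace model on $\overline{\mathcal P}_m$ can have a constant normalising function.

For $m=2$, the size used in the experiments of [1], the only vectors $z_\pi$ are $0$ and $(1,-1)$. The optimal breakdown point for $\sigma\ge\sqrt2$ is therefore

$$\max\left\{0,\ 1-\frac{\sigma}{2\sqrt2}\right\}.$$

For $m\ge3$, the set $\Sigma_m$ has at least two elements, so the optimum is not monotone in $\sigma$. When $m=3$, it equals $1/2$ at $\sigma_3=\sqrt{1/2}$, falls below $1/2$, and returns to $1/2$ at $\sqrt{2/3}$.

### 5.2 Large matrices

The range of (1) shrinks like $m^{-3/2}$. The next proposition shows that a change of reference measure keeps a positive breakdown point on a range which does not shrink. Here $\{a\}$ is the fractional part of $a$.

**Proposition 5.2.** *(i) For all $m\ge2$ and $\sigma\ge\sigma_m$,*

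$$\beta_m(\sigma)\le\min\left\{\sqrt{\sigma/2},\ \sigma\sqrt m/4\right\}.$$

*(ii) For each fixed $\sigma>0$,*

$$\lim_{m\to\infty}\beta_m(\sigma)^2=\frac\sigma2-\frac{\sigma^2}4\,\{2/\sigma\}\,\big(1-\{2/\sigma\}\big).$$

*Proof.* Put $a=2/\sigma$. By (3), $a^2\beta_m(\sigma)^2$ is the minimum of $|x-z_\pi|^2$ over all $\pi$ and all $x\in C_+$ with $|x|=a$. Below, $e_i$ is the $i$-th basis vector, and $c^{[j]}$ denotes an entry $c$ repeated $j$ times.

(i) For $0\le k\le m-1$, let $z^{(k)}\in C_+$ be the vector $z_\pi$ for the block sizes $(1^{[k]},m-k)$ in the proof of Proposition 5.1. The polygonal path through these vectors lies in $C_+$. It runs from $0$ to $4\rho$, whose norm is $2h\ge a$. So it contains a point $x$ with $|x|=a$. This point has the form

$$x=z^{(k)}+t\Big(e_{k+1}-\frac1p\,(0^{[k]},1^{[p]})\Big),\qquad p=m-k\ge2,\quad0\le t\le p.$$

Let $j=\min(\lfloor t\rfloor,p-1)$. Composing the permutation with a cycle inside its last block shows that

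$$z=z^{(k)}+(0^{[k]},\,j,\,(-1)^{[j]},\,0,\dots,0)$$

is again of the form $z_\pi$. Since $0\le t-j\le1$,

$$|x-z|^2=(t-j)^2+j-t^2/p\le t(1-t/p)\le m/4.$$

The last $p$ coordinates of $z^{(k)}$ are equal, so $a=|x|\ge t\sqrt{1-1/p}$. If $t\ge1$, this gives $t(1-t/p)\le a$. If $t<1$, then $|x-z|=t\sqrt{1-1/p}\le\min(1,a)$. In both cases $|x-z|^2\le a$, which proves (i).

(ii) Over integers $j\ge0$, the function $(a-j)^2+j$ has its minimum at $j=\lfloor a\rfloor$, with value

$$\gamma=a-\{a\}(1-\{a\})\le a.$$

The claim is that $a^2\beta_m(\sigma)^2\to\gamma$. For $m>a$, the value $\gamma$ is attained by $x=ae_1$ and $z=(j,(-1)^{[j]},0,\dots,0)$ with $j=\lfloor a\rfloor$.

Conversely, let $(x,z_\pi)$ be optimal, and write $z=z_\pi$. Comparison with the identity permutation gives $|x-z|\le a$. Since $z$ has integer entries, $\sum_i|z_i|\le|z|^2\le4a^2$. So there are at most $4a^2$ indices $l$ for which $\pi$ does not preserve $\{1,\dots,l\}$. For large $m$, choose $l\in[m/3,2m/3]$ for which it does.

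Because $x$ is decreasing, $|x_l|\le\epsilon:=a\sqrt{3/m}$. Thus $x_i\ge-\epsilon$ for $i\le l$, and $x_i\le\epsilon$ for $i>l$. Write $z=z'+z''$, where $z'$ keeps the positive entries with $i\le l$ and the negative entries with $i>l$. The entries of $z$ sum to zero on each side of $l$. Hence $z'$ and $z''$ have the same $\ell^1$ norm, an integer $j\le4a^2$. It follows that $|z'|\le j$, $|z''|^2\ge j$ and $\langle x,z''\rangle\le\epsilon j$. Therefore

$$|x-z|^2=|x-z'|^2+|z''|^2-2\langle x,z''\rangle\ge(a-|z'|)^2+j-8a^2\epsilon.$$

If $j\le a$, then $(a-|z'|)^2+j\ge(a-j)^2+j\ge\gamma$. If $j>a$, the same quantity exceeds $a\ge\gamma$. Letting $m\to\infty$ completes the proof. □

For example, at $\sigma=0.08$ a uniform breakdown point of at least $0.4$ is achievable in every dimension. The distribution (1) ceases to exist at this dispersion once $m\ge13$.

## 6 Conclusions

The bound $\sigma<\sigma_m$ on the Riemannian Laplace distribution does not come from the choice of the Riemannian volume. It applies to every non-trivial model, regular in the sense of Proposition 3.2, whose MLE is the median. Beyond the bound, the best uniform breakdown point among Laplace models is exactly $(1-\beta_m(\sigma))/2$. It returns to $1/2$ on a finite set indexed by partitions of $m$, and it remains positive in every dimension as long as $\sigma<2$. The reference measures which attain this optimum are spread over widely separated scales. They establish that the bound is sharp, and no claim is made about their fit to real data.
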